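# Layer-by-Layer Learning in Deep Sign Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian learning of a random deep network is solved in the limit of large width $N$ followed by large depth $L$. The network is fully connected, with sign activations and Gaussian weights and inputs, and each of $\alpha N^2$ examples reveals one output bit. For $L^2(\pi/2)^L\le\alpha=O(2^L)$, we prove that the internal representations are learned successively from the input side: a front of bounded width reaches layer $k$ when $\alpha$ is of order $2^k(\pi/2)^{L-k}$. One scalar equation gives, to leading order, the profile of the front, the generalization error and the quenched volume of compatible networks. In the same range, the output overlap is of order $(\alpha/2^L)^{\gamma}$, with $\gamma=\log(\pi/2)/\log(4/\pi)\approx1.87$.

---

Deep networks are trained on inputs and outputs alone, yet their success is usually credited to the representations formed in between. A basic question is which hidden layers can be learned from a given amount of data, and in what order. Li and Saad [1] approached it by perturbing a random reference network and maximizing the entropy of the perturbation at fixed output error. They found that early layers agree best with the reference, and suggested that learning might proceed one layer at a time.

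That calculation, like its large-deviation extension [2], concerns prescribed families of perturbations, and examples enter only through the annealed approximation. A trained network need not belong to such a family. Its units may be permuted, mixed, or tuned to compensate for errors in other layers.

Later studies of random deep teachers rely mostly on the replica method. Yoshino [3] predicts, for a different architecture with all outputs observed, that learning penetrates from the boundaries to a depth logarithmic in the load. With $O(N)$ examples the problem reduces to a single-layer one [4]. With order $N^2$ examples, Barbier *et al.* [5] predict specialization spreading from the first hidden layer onward; see also Ref. [6]. For three or more hidden layers their theory requires a vanishing linear Hermite coefficient, which excludes the sign function. Rigorous layerwise guarantees exist for targets with a built-in hierarchy [7], and very deep random sign networks are hard to learn by statistical queries [8].

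In this Letter, we prove that layer-by-layer learning occurs in the continuous-weight sign network of Ref. [1], with Gaussian inputs, in the limit of large width and then large depth. No assumption is made on how the trained network is correlated with the reference. Complete proofs are given in the Supplemental Material.

*The model.*– A network $W=(W_1,\dots,W_L)$ consists of $N\times N$ matrices and computes
$$s^0=x,\qquad h^l=W_ls^{l-1},\qquad s^l=\operatorname{sgn}h^l .$$
Under the prior, the weights are independent $\mathcal N(0,1/N)$ variables. The reference $W$ is drawn from the prior. An example consists of $z=(x,i)$, with $x\sim\mathcal N(0,I_N)$ and $i$ uniform in $\{1,\dots,N\}$, and the label $y=s^L_i(x)$. This is the one-bit constraint used in Ref. [1].

The data $D$ comprise $P=\lfloor\alpha N^2\rfloor$ independent examples. Let $\Omega$ be the prior probability of the networks compatible with $D$. The student $V$ is drawn from the prior conditioned on compatibility, and its variables carry a tilde. The overlaps are
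$$q_l=\frac1N\mathbb E_x[s^l\cdot\tilde s^l],\qquad \hat q_l=\max_{\Pi}\frac1N\mathbb E_x[s^l\cdot\Pi\tilde s^l],$$
where $\Pi$ runs over signed permutations. With maximizers $\Pi_l$ and $\Pi_0=I$, let $\Delta_l$ be the mean Euclidean norm of the rows of $W_l-\Pi_lV_l\Pi_{l-1}^T$. The student's generalization error is $(1-q_L)/2$. The smallest expected error of any learning rule is denoted by $\varepsilon_B$.

*The learning front.*– Put $\Phi(q)=\frac2\pi\arcsin q$ and $S(q)=\sin\frac{\pi q}2$. Superscripts on these two maps denote iteration. The cost of a representation will be measured by the logarithmic Böttcher coordinate of $S$,
$$B(q)=-\lim_{m\to\infty}2^{-m}\log\big(1-S^m(q)\big),\qquad Q=B^{-1}.$$
Let $J(\rho)$ be the mutual information between $\operatorname{sgn}X$ and $\zeta$, where $X,\zeta$ are standard Gaussians with correlation $\sqrt\rho$. With $\Psi$ the standard normal distribution function, set
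$$F(u)=\frac{\Psi'(u)^2}{\Psi(u)\Psi(-u)},\qquad r(q)=\frac{\pi(1-q)}4\cot\frac{\pi(1-q)}4 .$$
The potential $\alpha J(\rho)-2^{L-1}B(\rho)$ has a unique maximizer $\rho_*\in(0,1)$, which solves
$$\frac{\alpha}{2^L}\,\mathbb E\,F\Big(\zeta\sqrt{\tfrac{\rho}{1-\rho}}\Big)=\prod_{m=0}^\infty r\big(S^m(\rho)\big).\tag{1}$$
The position of the front is defined as $k=L-1+\log_2B(\rho_*)$.

We say that $X_{N,L}\to0$ if $\lim_{L\to\infty}\limsup_{N\to\infty}\mathbb P(|X_{N,L}|>\delta)=0$ for every $\delta>0$. Constants $c,C$, including those implicit in $\asymp$, depend at most on the number $A$ below.

**Theorem 1.** *Fix $A>0$ and let $L^2(\pi/2)^L\le\alpha\le A2^L$. As $N\to\infty$ and then $L\to\infty$, the following hold.*

*(a) The representations satisfy*
$$\max_{1\le l\le L}\big|\hat q_l-Q(2^{k-l})\big|\to0 .$$
*With probability tending to one, $\Delta_l\le C\exp(-c\,2^{k-l})$ for all $l\le k-C$.*

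*(b) The predictions satisfy*
$$\frac{q_L}{\Phi(\rho_*)}\to1,\qquad\frac{1-2\varepsilon_B}{\Phi(\sqrt{\rho_*})}\to1 .$$

*(c) The volume satisfies*
$$\frac{N^{-2}\log(2^P\Omega)}{\alpha J(\rho_*)-2^{L-1}B(\rho_*)}\to1 .$$

*Throughout this range of $\alpha$,*
$$k=\frac{\log[\alpha(2/\pi)^L]}{\log(4/\pi)}+O(1),\qquad\rho_*\asymp\Big(\frac{\alpha}{2^L}\Big)^{\gamma},\qquad\gamma=\frac{\log(\pi/2)}{\log(4/\pi)} .\tag{2}$$

The profile $Q(2^{k-l})$ keeps its shape as $\alpha$ grows. Behind the front it approaches one doubly exponentially, and ahead of the front it decays as $(2/\pi)^{l-k}$. On average, each further layer requires a factor $4/\pi$ more data. For instance, at $\alpha=1.8^L$ more than half of the layers are recovered almost perfectly, while the best possible prediction error still tends to $1/2$.

No other learning rule recovers layers far ahead of the front. Let $\hat s(D,x)\in[-1,1]^N$ be any estimate of $s^l$, and let $\Pi(W,D)$ be its best alignment. Its expected overlap is $N^{-1}\mathbb E\{\hat s\cdot\mathbb E[\Pi s^l\mid D,x]\}$. Since $W$ and $V$ are independent and identically distributed given $D$, Cauchy–Schwarz bounds this by $(\mathbb E\hat q_l)^{1/2}$.

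The classical perceptron equation [9] reads $\alpha\,\mathbb EF=\rho$, with $\alpha$ examples per weight. In Eq. (1), depth rescales the load and replaces $\rho$ by a product along the orbit of the sine map.

*Rigidity of the function space.*– The proof must exclude students that reach the same representation by a different route. The next result does so for all typical networks at once.

**Theorem 2.** *For every fixed $L$ there is a set of networks of prior probability $1-o(1)$, as $N\to\infty$, such that any two of its members satisfy*
$$1-\hat q_{l-1}\le C(1-\hat q_l)^2+o(1),\qquad\Delta_l\le C(1-\hat q_l)+o(1)$$
*for $1\le l\le L$. Here $\hat q_0=1$, $C$ is absolute, and the errors are uniform over pairs.*

Thus close agreement in one layer forces agreement in every earlier layer, with an error that squares at each step back. Products of weight matrices were used for network identification in Ref. [10], and linearized covariances of deep random features were derived in Ref. [11]. Here we need a covariance formula for arbitrarily dependent networks. We obtain it from the principle that Wiener chaoses with small contractions are jointly Gaussian [12].

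*Origin of the front.*– A sign layer turns a small error $d$ into an error of order $\sqrt d$. To learn layer $k$, one must therefore know the weights of layer $l<k$ to about $2^{k-l}$ digits, at a total cost of order $2^kN^2$. Each subsequent layer multiplies a small overlap by $2/\pi$, so the gain in log-likelihood is of order $\alpha(2/\pi)^{L-k}N^2$. Since $2>\pi/2$, the cost grows faster with $k$ than the gain, and the optimum lies at an intermediate layer.

To make this exact, we first reveal a very accurate noisy copy of the weights, which carries a negligible amount of information on this scale. The remaining weight space is approximately ultrametric, and the posterior can be treated like a planted version of Derrida's generalized random energy model [13]. We then show that the extra information changes neither the predictions nor the profile.

In summary, Bayesian learning of a wide and deep Gaussian sign network advances through the layers as a front of bounded width, governed by Eq. (1). The result concerns the information in the data and makes no claim about efficient training. The order of limits matters: $O(LN^2\log(LN))$ examples always suffice for a fixed accuracy [14], so the regime described here requires a width at least doubly exponential in $L$. At the lower end of our range of $\alpha$, the first $O(\log L)$ layers have already been learned, and their order is not resolved. The binary and sparse networks of Ref. [1] are not covered.

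---

# Supplemental Material

The symbol $o(1)$ refers to $N\to\infty$ at fixed $L$, and "whp" means with probability $1-o(1)$. The symbol $o_L(1)$ denotes an error that vanishes when $L\to\infty$ afterwards. Norms and inner products of functions are taken in $L^2$ of the input, and matrix norms without a subscript are operator norms.

## A. The Scalar Variational Problem

Put $B_m=-2^{-m}\log(1-S^m)$. The ratio $(1-S(q))/(1-q)^2$ lies in $[1,\pi^2/8]$, so $B_1-B_0$ is bounded. Since $B_{m+1}-B_m=2^{-m}(B_1-B_0)\circ S^m$, the limit $B$ exists and satisfies
$$B\circ S=2B,\qquad B(q)=-\log(1-q)+O(1).$$
Differentiation gives $B_{m+1}'/B_m'=r\circ S^m$. The function $r$ increases strictly from $\pi/4$ to $1$, and $S^m\to1$ doubly exponentially on compact subsets of $(0,1)$. Hence
$$B'(q)=\frac1{1-q}\prod_{m\ge0}r(S^m(q)).$$
It follows that $Q:[0,\infty)\to[0,1)$ is increasing and concave, with $Q(0)=0$ and
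$$Q(\tau/2)=\Phi(Q(\tau)),\qquad Q'(\tau)\ge1-Q(\tau)\asymp e^{-\tau}.\tag{S1}$$
By concavity, a relative change in $\tau$ changes $Q$ by at most the same relative amount.

Along $\tau,\tau/2,\tau/4,\dots$ the values of $Q$ decay geometrically. Also $\Phi(q)=\frac2\pi q(1+O(q^2))$ and $r(q)=\frac\pi4(1+O(q))$. With $\kappa=\log_2(\pi/2)$, we obtain for bounded $\tau$
$$Q(\tau)\asymp\tau^\kappa,\qquad\prod_{m\ge0}r(Q(2^m\tau))\asymp\tau^{1-\kappa}.\tag{S2}$$

We parametrize the potential by
$$\rho(t)=Q(2^{1-L}t),\qquad f(t)=\alpha J(\rho(t))-t .$$

**Lemma 1.** *For $0<\alpha\le A2^L$, the function $f$ has a unique maximizer $t_*=2^k$, and Eqs. (1) and (2) hold. Moreover $\alpha\rho_*\asymp t_*$, $\alpha\rho(t)\le Ct_*(t/t_*)^\kappa$ for all $t$, and*
$$f(t_*)-f(t)\ge c_\delta\max(t,t_*)\quad\text{if }|t-t_*|\ge\delta t_*.\tag{S3}$$
*In particular $f(t_*)\ge ct_*$. Multiplying $\alpha$ by $1-o_L(1)$ multiplies $t_*$ by $1-o_L(1)$.*

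*Proof.* Apply Itô's formula to the binary entropy of the martingale $\Psi(b_\rho/\sqrt{1-\rho})$, where $b$ is a Brownian motion. This gives
$$2(1-\rho)J'(\rho)=\mathbb EF\big(\zeta\sqrt{\rho/(1-\rho)}\big),$$
so Eq. (1) is the stationarity condition. The function $F$ is even. It is strictly log-concave because $(\log(\Psi'/\Psi))''(u)=-\operatorname{Var}(\zeta\mid\zeta<u)$. Thus $\mathbb EF$ decreases to zero as $\rho$ increases to one.

For $j=J\circ Q$ we have $j'(\tau)=\mathbb EF/[2\prod_mr(Q(2^m\tau))]$, which decreases strictly from $\infty$ to $0$. The maximizer $\tau_*=2^{1-L}t_*$ solves $j'(\tau_*)=2^{L-1}/\alpha$, so $\tau_*\le C$. By (S2), $\tau_*^{1-\kappa}\asymp\alpha/2^L$. This gives Eq. (2) and the bounds on $\alpha\rho$.

Fix $\lambda>1$. For bounded $\tau$, one of the numbers $2^m\tau$ lies in a fixed compact subset of $(0,\infty)$. Its factor alone gives $j'(\tau)/j'(\lambda\tau)\ge1+c_\lambda$, and all other factors move in the same direction. Since $f'(t)=j'(2^{1-L}t)/j'(\tau_*)-1$ and $f(0)=0$, the remaining claims follow. ∎

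## B. Gaussian Structure of Arbitrarily Coupled Networks

Let $a=\sqrt{2/\pi}$ and $g(q)=\Phi(q)-a^2q$. If $c_j$ are the normalized Hermite coefficients of the sign function, then $c_1=a$ and $g(q)=\sum_{j\ge3}c_j^2q^j$, where $c_j\neq0$ exactly for odd $j$.

Set $\xi^0=x$ and $\xi^l=s^l-ah^l$. Then
$$h^l=\sum_{m=0}^{l-1}a^{l-1-m}W_l\cdots W_{m+1}\xi^m ,$$
which we abbreviate as $h=T\xi$. A unit is a pair $u=(l,i)$, its layer is $l(u)$, and its row of $T$ is $T_u$. For a matrix $G$ indexed by layers $0,\dots,L-1$, put
$$v_l(G)=\sum_{m=0}^{l-1}a^{2(l-1-m)}N^{-1}\operatorname{tr}G^{mm}.$$
The matrix $G_0=I\oplus g(1)I$, whose first block is layer $0$, has $v_l(G_0)=1$.

We write $X\approx Y$ if the squared differences of the entries sum to $o(N)$. For families of functions we use squared $L^2$ distances. Whenever a statement fails for $o(N)$ units or matrix entries, the units involved are declared *exceptional*.

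**Lemma 2.** *For fixed $L$ there is a set of* regular *networks, of prior probability $1-o(1)$, on which $\|W_l\|\le3$ and the following hold uniformly.*

*(a) Each network has a family $\xi^\circ\approx\xi$ with Gram matrix $G_0$. The functions $h_u^\circ=T_u\xi^\circ/\|T_u\xi^\circ\|$ satisfy $h^\circ\approx h$. Also $\|T_u\xi^\circ\|=1+o(1)$ and $\langle h^\circ_u,h^\circ_{u'}\rangle=o(1)$ for all $u\ne u'$.*

*(b) Any fixed number of nonexceptional fields, taken from any regular networks, are asymptotically jointly Gaussian and centered, with the covariances of the corresponding $h^\circ$.*

*(c) For two regular networks let $M_{uu'}=\langle h_u^\circ,\tilde h_{u'}^\circ\rangle$. Then*
$$M\approx T\,\big(I\oplus g(M)\big)\,\tilde T^T,\tag{S4}$$
*where $g$ acts entrywise on layers $1,\dots,L-1$.*

*(d) Nonexceptional units in different layers satisfy $|M_{uu'}|\le1-c_0$, with $c_0=1/300$.*

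*(e) For every $G$ whose rows and columns have $\ell^1$ norm at most $2$, all but $o(N)$ entries of $TGT^T$ equal $\delta_{uu'}v_{l(u)}(G)+o(1)$.*

*Proof.* In this proof constants may depend on $L$ and on the truncation order $K$ below. Put $\delta_N=\sqrt{\log N/N}$. The bounds $\|W_l\|\le3$ hold whp.

### 1. Quadratic forms

First fix $G$. A block of $TGT^T$ is a linear combination of terms
$$W_l\cdots W_{m+1}G^{mm'}(W_{l'}\cdots W_{m'+1})^T .$$
Condition on all but the highest-index weight matrix. If $l\neq l'$, Gaussian tails show that all entries are $O(\delta_N)$ whp. If $l=l'$, concentration of Gaussian quadratic forms shows that the term is entrywise within $O(\delta_N)$ of the identity times the normalized trace of its inner factor. By iteration, that trace is $\delta_{mm'}N^{-1}\operatorname{tr}G^{mm}+o(1)$. Thus for fixed $G$, (e) holds whp with no exceptions. We require this for $G_0$.

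Consider the Frobenius distance from $TGT^T$ to the set of matrices entrywise within $\epsilon$ of the target. It is $O(1)$-Lipschitz in $W$ on $\{\max_l\|W_l\|\le3\}$ and vanishes whp. By Gaussian concentration, the probability of lying in this set with distance above $\epsilon\sqrt N$ is at most $e^{-c_\epsilon N^2}$.

Round the entries of $G$ toward zero to multiples of $\epsilon$. This changes $G$ by $O(\epsilon N)$ in squared Frobenius norm and leaves $e^{O_\epsilon(N\log N)}$ possibilities. A union bound, with $\epsilon\to0$ slowly, proves (e).

### 2. Tensor approximation

Fix an odd $K\ge3$. Truncate the Hermite series of the sign function at order $K$, and enlarge $|c_K|$ so that $\sum_{j\le K}c_j^2=1$. The resulting polynomial $\sigma_K$ tends to $\operatorname{sgn}$ in Gaussian $L^2$. The function $g_K(q)=\sum_{3\le j\le K}c_j^2q^j$ satisfies $g_K(1)=g(1)$ and $|g_K(q)-g(q)|\le\epsilon_K|q|^3$ on $[-1,1]$, with $\epsilon_K\to0$.

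In the tensor algebra over $\mathbb R^N$, define
$$\mathsf s_i^0=e_i,\qquad\mathsf h^l=W_l\mathsf s^{l-1},\qquad\mathsf s^l_i=\sum_{j\le K}\frac{c_j}{\sqrt{j!}}(\mathsf h_i^l)^{\otimes j}.$$
Let $\mathcal I$ map a tensor to its Wick polynomial in $x$. Put $h^K=\mathcal I\mathsf h$, $\xi^{K,0}=x$ and $\xi^{K,l}=\mathcal I(\mathsf s^l-a\mathsf h^l)$. Then $h^K=T\xi^K$.

For a homogeneous tensor $\Theta$ and a subset $E$ of its legs, let $\Theta^E$ be the matrix with rows indexed by $E$ and columns by the other legs. Call a family $(\Theta_i)$ *tame* if
$$\Big\|\sum_i\Theta_i^E(\Theta_i^E)^T\Big\|=O(1)\quad\text{for every nonempty }E.$$
Taking all legs shows that its Gram matrix is bounded in operator norm.

The family $(e_i)$ is tame. Tameness is preserved by sums and by applying a matrix of bounded norm to the index $i$. It is also preserved by forming $(\Theta_i\otimes\Theta'_i)$: keep a factor that meets $E$, and bound the other by its squared norm times the identity. So all homogeneous components of $\mathsf h^l$ and $\mathsf s^l$ are tame.

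We use the following bound [15]. For $d_1\times d_2$ matrices $X_j$ and independent standard Gaussians $\zeta_j$,
$$\mathbb P\Big(\Big\|\sum_j\zeta_jX_j\Big\|\ge w\Big)\le(d_1+d_2)e^{-w^2/2v},\qquad v=\max\Big(\Big\|\sum_j X_jX_j^T\Big\|,\Big\|\sum_j X_j^TX_j\Big\|\Big).$$
The matrix $W_l$ is independent of $\mathsf s^{l-1}$, and the dimensions are polynomial in $N$. Hence, whp, every homogeneous component $\Theta$ of every $\mathsf h_u$ satisfies
$$\|\Theta^E\|=O(\delta_N)\quad\text{for all nonempty proper }E.\tag{S5}$$
This is a property of a single network.

### 3. Diagrams

The expectation of a product of Wick polynomials is the sum over pairings of their legs with no pair inside one factor [16]. For factors $\mathcal I(\mathsf h_u^{\otimes j})$, each term is a loopless multigraph. Its vertices carry components of the $\mathsf h_u$, possibly from different networks.

Order the vertices and contract them one at a time. Each acts as a linear map from its legs toward earlier vertices to its legs toward later ones. This map always has norm $O(1)$. By (S5), its norm is $O(\delta_N)$ if both sets of legs are nonempty. Ordering along a path shows that a diagram containing a path with $p+2$ vertices is $O(\delta_N^p)$.

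Up to $O(\delta_N)$, only diagrams whose components have two vertices remain. Their sum is the corresponding moment for jointly Gaussian variables with the covariances of the $h^K_u$. Thus these fields are asymptotically jointly Gaussian. If $\|h_u^K\|=1+o(1)$, expanding the square also gives
$$\|\mathcal I\mathsf s_u-\sigma_K(h_u^K)\|=o(1).$$
Conditioning on earlier layers as in step 1 now shows inductively that, whp, $\langle h^K_u,h^K_{u'}\rangle=\delta_{uu'}+o(1)$ for all units of one network.

We need more precision for $\mathbb E[\mathcal I(\mathsf h_u^{\otimes j})\mathcal I(\tilde{\mathsf h}_{u'}^{\otimes j'})]$ with $j,j'\ge3$. Its diagrams are bipartite. A connected one is not a star, so it contains a path with four vertices and is $O(\delta_N^2)$. The same bound holds if two components each have at least three vertices.

If a disconnected diagram has exactly one such component, it also has a two-vertex component. Its value is then $O(\delta_N|m_{uu'}|)$, where $m$ is a matrix of inner products between two tame families, up to a permutation of legs. In particular $\sum m_{uu'}^2=O(N)$. Summed over $u,u'$, the squares of all these errors total $O(N^2\delta_N^4+N\delta_N^2)=o(N)$.

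The functions $\xi^{K,l}$ with $l\ge1$ have no first-chaos part, so they are orthogonal to $x$. Therefore
$$\mathbb E[\xi^K(\tilde\xi^K)^T]\approx I\oplus g_K(M^K),\qquad M^K=\mathbb E[h^K(\tilde h^K)^T].\tag{S6}$$

### 4. Removing the truncation

Let $e_l=N^{-1}\sum_i\|h_i^l-h_i^{K,l}\|^2$, so that $e_1=0$. Gaussian anticoncentration of $h^K_u$ and $\|W_{l+1}\|\le3$ give
$$e_{l+1}\le Ce_l^{1/3}+C\|\operatorname{sgn}-\sigma_K\|^2+o(1),$$
with $C$ absolute. Hence all $e_l$ vanish as $N\to\infty$ and then $K\to\infty$.

For $V=W$, the matrix $M^K$ has bounded norm and is entrywise $I+o(1)$. Equation (S6) then says that the Gram matrix of $\xi^K$ is $\approx G_0$. Polar decomposition supplies $\xi^\circ\approx\xi^K$ with Gram matrix exactly $G_0$.

Both families have bounded Gram matrices, so $\xi^\circ$ and $M$ may be substituted in (S6). The norm of $M$ is bounded independently of $K$, so replacing $g_K$ by $g$ costs $O(\epsilon_K\sqrt N)$ in Frobenius norm, uniformly in $K$. Letting $K$ grow slowly with $N$ proves (a)–(c).

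### 5. Different layers

Let $\mathcal O_w$ be the Gaussian noise operator with correlation $w$. Feed two independent $w$-correlated pairs of inputs to a random network. By the law of large numbers in each layer, the overlaps in layer $l-1$ tend to $\Phi^{l-1}(w)$ within a pair and to $0$ across pairs.

Wick's formula for the next row of weights shows that $\langle h_u,\mathcal O_wh_u\rangle$ has mean tending to $\Phi^{l(u)-1}(w)$ and variance tending to zero. We require this limit for nonexceptional units and for $w=S^{l-1}(1/2)$, $1\le l\le L$.

If $l=l(u)<l(u')$, the two limits are $1/2$ and at most $\Phi(1/2)=1/3$. Since $\mathcal O_w$ is a contraction, $2\|h_u\pm\tilde h_{u'}\|\ge1/6-o(1)$. This proves (d). ∎

By (b), nonexceptional units satisfy
$$\langle s_u,\tilde s_{u'}\rangle=\Phi(M_{uu'})+o(1).\tag{S7}$$

## C. Proof of Theorem 2

All constants in this section are absolute. Since $\|T\|\le C^L$, each row and column of $M$ has squared norm at most $C^L$. For fixed $\epsilon$, a row has boundedly many entries above $\epsilon$ in modulus. By Lemma 2(a) and Bessel's inequality, their squares sum to at most $1+o(1)$. The other entries contribute at most $C^L\epsilon$ to the sum of $|g(M_{uu'})|$.

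Put $\chi(q)=g(q)/q^2$, which increases on $[0,1]$, and $\mu_u=\max_{u'}|M_{uu'}|$. Letting $\epsilon\to0$ gives
$$\sigma_u:=\sum_{u'}|g(M_{uu'})|\le\chi(\mu_u)+o(1)\le g(1)-c\arccos\mu_u+o(1).\tag{S8}$$
The last step uses $g(1)-\chi(\mu)\sim\frac2\pi\arccos\mu$ as $\mu\to1$. The column sums $\tilde\sigma_{u'}$ obey the analogous bound.

Let $b_l$ be the average of $\arccos\mu_u$ over layer $l$. Take $u$ in layer $l\ge2$ and any $u'$, both nonexceptional. Equation (S4), the inequality $2|xy|\le x^2+y^2$, Lemma 2(e) and (S8) give
$$|M_{uu'}|\le\tfrac12T_u(I\oplus\operatorname{diag}\sigma)T_u^T+\tfrac12\tilde T_{u'}(I\oplus\operatorname{diag}\tilde\sigma)\tilde T_{u'}^T+o(1)\le1-cb_{l-1}+o(1).$$
By (S7), $1-\hat q_l\ge c\sqrt{b_{l-1}}-o(1)$.

Now pair $u$ with $u'$ whenever $|M_{uu'}|>1-c_0$. Bessel's inequality makes this pairing one-to-one. By Lemma 2(d), it respects layers apart from $o(N)$ units. Each unpaired unit has $\arccos\mu_u\ge c$. Completing the pairing to a signed permutation gives $1-\hat q_{l-1}\le Cb_{l-1}+o(1)$, which proves the first claim.

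For the weights, relabel $V$ by any signed permutations and put $d_l=1-q_l$, with $d_0=0$. We have
$$(W_l-V_l)s^{l-1}=h^l-\tilde h^l-V_l(s^{l-1}-\tilde s^{l-1}).$$
For $l\ge2$, $s^{l-1}\approx a(T\xi^\circ)^{l-1}+\xi^{\circ,l-1}$. The two terms are orthogonal, so the Gram matrix of their sum is at least $g(1)I$. For $l=1$ the Gram matrix is $I$. Using $\sqrt{2-2q}\le\arccos q$ and (S7), we find
$$\frac1N\sum_i|(W_l-V_l)_i|\le C\big(d_l+\sqrt{d_{l-1}}\big)+o(1).\tag{S9}$$
With the optimal relabeling, this and the first claim give the second. ∎

## D. Ultrametric Geometry Near the Reference Network

From now on $L$ is large, and $N$ is large given $L$. Put $\eta=e^{-L^2}$ and $\eta_1=\eta^{1/8}$. Write
$$W_l=\sqrt{1-\eta^2}\,U_l+\eta Z_l,$$
with $U,Z$ independent draws from the prior. We call $U$ the *hint*. Its mutual information with $W$ is $L^3N^2$.

Let $\pi_U$ be the law of $W$ given $U$. A network is *local* if it is regular and its matrices $Z_l$ have norm at most $3$. The reference is local whp. The *level* of two local networks is
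$$t(W,V)=2^LB(q_L),$$
with $B(q)=0$ for $q<0$ and $B(1)=\infty$.

Given $t$, put $\theta_l=\exp(-2^{-l}t)$ and split the noise further as $Z_l=\sqrt{1-\theta_l^2}\,R_l+\theta_lZ_l'$, with $R,Z'$ independent draws from the prior. A *$t$-copy* of $W$ is obtained by resampling $Z'$.

**Lemma 3.** *Let $L^4/2\le t\le L2^L$, and let $W,V,V'$ be local.*

*(a) With $q_0=1$, we have $q_l=\Phi(q_{l-1})+O(\eta_1)$. For nonexceptional units, $M_{uu'}=\delta_{uu'}q_{l(u)-1}+O(\eta_1)$.*

*(b) Suppose $2^{-l}t\le4L$. If $t(W,V)\ge t$, then $q_l\ge Q(2^{-l}t(1-C/L))$. If $t(W,V)\le t$, then $q_l\le Q(2^{-l}t(1+C/L))$.*

*(c) If $t(W,V)\ge t$ and $t(V,V')\ge t$, then $t(W,V')\ge t(1-C/L)$.*

*(d) $\pi_U\{V\text{ local}:t(W,V)\ge t\}\le\exp[-N^2t(1-C/L)]$.*

*(e) Whp, the reference and a $t$-copy are local and have level $t(1+O(1/L))$.*

*Proof.* (a) We have $\|T-\tilde T\|\le C^L\eta$. By (S8), Lemma 2(e) applies to $G=I\oplus g(M)$. With $v_l=v_l(G)\in[-1,1]$, Eq. (S4) gives $M_{uu'}=\delta_{uu'}v_{l(u)}+O(C^L\eta)$ for nonexceptional units.

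The functions $g$ and $\Phi$ are $\frac12$-Hölder, and $v_1=1$. Hence both $q_l$ and $v_{l+1}=a^2v_l+N^{-1}\operatorname{tr}G^{ll}$ equal $\Phi(v_l)+O(\eta^{1/3})$. This proves (a).

The recursion also gives $q_l\ge-CL\eta_1$. Thus, apart from $o(N)$ units, every unit that $\Pi_l$ moves or flips contributes at least $1/2$ to $N(1-\hat q_l)$. It contributes at most $2$ to $Nd_l$, so $d_l\le4(1-\hat q_l)+o(1)$. Theorem 2 now yields, without relabeling,
$$Cd_{l-1}\le(Cd_l)^2+o(1).\tag{S10}$$

(b) Let $2^{-L}\le\tau\le5L$. By (S1), multiplying $\tau$ by $1\pm L^{-2}$ changes $Q(\tau)$ by at least $e^{-CL}\gg\eta_1$. So (a) carries an inequality between $q_l$ and $Q(2^{-l}t)$ to either adjacent layer, at the cost of a factor $1\pm L^{-2}$ in $t$. At most $L$ steps are needed, which proves (b).

Put $l_0=\lfloor\log_2(t/L)\rfloor$ and $\tau_0=2^{-l_0}t\in[L,2L)$. The same propagation, with $1-Q(\tau)\asymp e^{-\tau}$, gives
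$$\begin{aligned}t(W,V)\ge t&\ \Longrightarrow\ d_{l_0}\le Ce^{-\tau_0},\\ d_{l_0}=O(e^{-\tau_0})&\ \Longrightarrow\ t(W,V)\ge t(1-O(1/L)),\\ d_{l_0}\ge ce^{-\tau_0}&\ \Longrightarrow\ t(W,V)\le t(1+O(1/L)).\end{aligned}\tag{S11}$$

(c) The quantity $d_{l_0}$ is a multiple of the mean Hamming distance. Apply the triangle inequality and (S11).

(d) By (S9)–(S11), the mean row distance in each layer $l\le l_0$ is at most $\beta_l=C\exp[-2^{-l}t(1-C/L)]$. Under $\pi_U$, the rows $v_i$ of $V_l$ are independent Gaussians with covariance $\eta^2I/N$. Bounding their density by its maximum gives
$$\pi_U\Big\{\frac1N\sum_i|v_i-w_i|\le\beta_l\Big\}\le e^{N^2}\prod_i\mathbb Ee^{-N|v_i-w_i|/\beta_l}\le(C\beta_l/\eta)^{N^2}.$$
The product over $l\le l_0$ is at most $\exp\{-N^2[(t-2L)(1-C/L)-CL^3]\}$. Since $t\ge L^4/2$, this proves (d).

(e) Whp the matrices in layer $l$ differ by at most $6\eta\theta_l$ in norm. By (S7), $d_l\le6\eta\theta_l+3\sqrt{2d_{l-1}}+o(1)$. As $\theta_l=\sqrt{\theta_{l-1}}$, induction gives $d_l\le C\theta_l$.

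The angles between corresponding first-layer rows give $d_1\ge c\eta\theta_1$ whp. By (S10), $d_{l_0}\ge c(\eta\theta_1)^{2^{1-l_0}}\ge c'e^{-\tau_0}$. Now apply (S11). ∎

## E. The Posterior with a Hint

For $0<\epsilon<1/4$, let $p(y|\zeta)$ be the probability
$$p_0(y|\zeta)=\Psi\big(y\zeta\sqrt{\rho/(1-\rho)}\big)$$
clipped to $[\epsilon,1-\epsilon]$.

**Lemma 4.** *Fix $\epsilon$ and $\bar\rho<1$. There is $\beta>0$ with the following property. Let $0<\rho\le\bar\rho$, and let $X,Y,\zeta$ be jointly Gaussian standard variables such that $\mathbb EXY/\rho$, $\mathbb EX\zeta/\sqrt\rho$ and $\mathbb EY\zeta/\sqrt\rho$ lie within $\beta$ of $1$. Then, for $y=\operatorname{sgn}X$ and $y'=\operatorname{sgn}Y$,*
$$\mathbb E\frac{\mathbf 1\{y=y'\}}{p(y|\zeta)}\le1+9\epsilon\rho,\qquad\big|\mathbb E\log2p(y|\zeta)-J(\rho)\big|\le9\epsilon\rho .$$

*Proof.* Suppose first that the three ratios equal $1$. Given $\zeta$, the signs are independent with law $p_0$. The sum $\sum_yp_0^2/p$ equals $1$ without clipping and is at most $1+2\epsilon$ otherwise. Its logarithm bounds the relative entropy of $p_0$ from $p$. Clipping has probability at most $4\mathbb E(2p_0-1)^2=4\Phi(\rho)\le4\rho$. Both claims therefore hold with $8\epsilon\rho$.

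In general, write
$$\frac{\mathbf 1\{y=y'\}}p=1+yy'+(1+yy')\Big(\frac1{2p}-1\Big).$$
The mean of $yy'$ is $\Phi(\mathbb EXY)$, which changes by $O(\beta\rho)$. The last term and $\log2p$ are bounded in modulus by $C_\epsilon\sqrt\rho\,|\zeta|$. The covariance matrix is uniformly nondegenerate and changes by $O(\beta\sqrt\rho)$. Differentiating the Gaussian density shows that their means change by $O_\epsilon(\beta\rho)$. Take $\beta$ small. ∎

Let $\Omega_U$ be the $\pi_U$-measure of the compatible networks, and let $\nu$ be the posterior given $(D,U)$.

**Proposition 5.** *Let $\frac12L^2(\pi/2)^L\le\alpha\le A2^L$ and $\delta>0$. For $L\ge L_0(\delta,A)$, whp,*
$$\nu\{V\text{ local}:|t(W,V)-t_*|>\delta t_*\}\le e^{-N^2},\qquad\big|N^{-2}\log(2^P\Omega_U)-f(t_*)\big|\le\delta t_* .$$

*Proof.* By Lemma 1, $t_*\ge cL^{2/(1-\kappa)}\ge L^5$. Also $t_*\le\alpha\log2$, because $f(t_*)>0$.

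### 1. A predictor for each level

Fix $t\in[L^4,\alpha]$ and put $\rho=\rho(t)$, so that $c(2/\pi)^L\le\rho\le Q(2A)$. Draw $n_0=2^L$ independent $t$-copies $W^b$. For $z=(x,i)$, let $\zeta(z)$ be the sum of their output fields at unit $i$, normalized in $L^2(x)$. By Lemma 3(e), all levels among $W,W^1,\dots,W^{n_0}$ are $t(1+O(1/L))$ whp.

Consider the shell of local $V$ with $t\le t(W,V)\le t(1+1/L)$. By Lemma 3(c), every $t(V,W^b)$ is at least $t(1-C/L)$. For a large constant $C'$, at most one of them exceeds $t(1+C'/L)$. Otherwise Lemma 3(c) would give two copies too high a mutual level.

By Lemma 3(a,b), all the output covariances, apart from that possible pair, equal $\rho(1+O(1/L))$ for nonexceptional $i$. Since $1/n_0\ll\rho/L$, Lemmas 2(b) and 4 apply to $(h_i^L,\tilde h_i^L,\zeta)$. After averaging over $z$, both bounds of Lemma 4 hold with $10\epsilon\rho$, uniformly over the shell.

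### 2. Upper bounds

Let $\mathcal L_t=\prod_{n\le P}p(y_n|\zeta(z_n))$. The law of large numbers gives, whp,
$$\big|N^{-2}\log(2^P\mathcal L_t)-\alpha J(\rho)\big|\le10\epsilon\alpha\rho+o(1).\tag{S12}$$
Let $\Omega_t$ be the $\pi_U$-measure of the compatible networks in the shell. Averaging over the inputs and using Lemma 3(d),
$$\mathbb E[\Omega_t/\mathcal L_t]\le e^{-N^2t(1-C/L)}(1+10\epsilon\rho)^P .$$
Markov's inequality, (S12) and Lemma 1 give, whp,
$$N^{-2}\log(2^P\Omega_t)\le f(t)+C(\epsilon+1/L)\max(t,t_*).\tag{S13}$$
The number of shells needed to cover $[L^4,\alpha]$ is independent of $N$.

A network of level at most $L^4$ is compatible with probability at most $2^{-P}(1+\rho(L^4))^P$. For these networks, the left side of (S13) is therefore at most $\alpha\rho(L^4)+o(1)=o_L(1)t_*$ whp. For levels above $\alpha$ it is negative, by Lemma 3(d) and $\log2<1$.

### 3. Lower bound

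Take $t=t_*$. Let $\Omega_{U,R}$ be the probability of the observed labels given $U$, $R$ and the inputs. Given $(U,R)$, the copies are independent of $W$. Moreover $\mathcal L_t$ is a probability distribution on label sequences. Hence $\mathbb E[\mathcal L_t/\Omega_{U,R}]\le1$.

Let $\Lambda$ be the density of $R$ given $(U,W)$ relative to its prior. By Bayes' rule, $\Omega_{U,R}/\Omega_U$ is its density given $(U,D)$. Hence $\mathbb E[\Omega_{U,R}/(\Omega_U\Lambda)]\le1$. The variable $\log\Lambda$ has mean $N^2\sum_l\log(1/\theta_l)\le N^2t_*$ and variance $O(LN^2)$. Markov's and Chebyshev's inequalities, with (S12), give whp
$$N^{-2}\log(2^P\Omega_U)\ge f(t_*)-C\epsilon t_* .\tag{S14}$$

Choose $\epsilon$ small given $\delta$. By (S3), (S13) and (S14), each shell containing a level outside $(1\pm\delta)t_*$ has posterior mass at most $e^{-c_\delta t_*N^2}$. So do the two extreme ranges, since $f(t_*)\ge ct_*$. This proves the first claim.

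A sample from $\nu$ has the same joint law with $U$ as $W$ does. Local networks therefore carry at least half of $\Omega_U$ whp, and the second claim follows from the same bounds. ∎

## F. Proof of Theorem 1

### 1. Volume and predictions

Apply the two likelihood-ratio bounds of Sec. E3 to $U$ in place of $R$. They give $|\log(\Omega_U/\Omega)|\le(L^3+o(1))N^2$ whp. Since $f(t_*)\ge cL^5$, Proposition 5 proves part (c).

For a fresh example, let $m_n$ be the conditional mean of $y$ given $z$ and the first $n$ examples. Let $m_n^U$ be the mean given $U$ as well. Both second moments increase with $n$, and
$$\mathbb E(m_n^U-m_n)^2=\mathbb E(m_n^U)^2-\mathbb Em_n^2 .$$
Each second moment is the mean output overlap of a sample from the corresponding posterior. Put $P'=\lfloor(1-1/L)\alpha N^2\rfloor$. Proposition 5 and Lemma 1 give $\mathbb E(m_n^U)^2=(1+o_L(1))\Phi(\rho_*)$ at $n=P'$ and $n=P$, hence for all $n$ between them.

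By the chain rule, the information that successive labels give about $U$ sums to at most $L^3N^2$. By Pinsker's inequality, some $n\in[P',P)$ has $\mathbb E(m_n^U-m_n)^2\le3L^4/\alpha$. This is $o_L(1)\rho_*$, because $\alpha\rho_*\asymp t_*\ge L^5$. Monotonicity now gives
$$\mathbb Eq_L=\mathbb Em_P^2=(1+o_L(1))\Phi(\rho_*),\qquad\mathbb E(m_P^U-m_P)^2=o_L(1)\rho_* .\tag{S15}$$

Build $\zeta$ as in Sec. E1, now from $n_0$ independent samples of $\nu$, and put $\phi=2p_0(1|\zeta)-1$ at $\rho=\rho_*$. By Proposition 5, all levels among these samples and $W$ are $(1+o_L(1))t_*$ whp. As in the proof of Lemma 4, both $\mathbb E\phi^2$ and $\mathbb E[y\phi]=\mathbb E[m_P^U\phi]$ equal $(1+o_L(1))\Phi(\rho_*)$.

Thus $\mathbb E(m_P^U-\phi)^2=o_L(1)\rho_*$. For Gaussian $\zeta$ one has $\mathbb E|\phi|=\Phi(\sqrt{\rho_*})$. Together with (S15), this gives
$$1-2\varepsilon_B=\mathbb E|m_P|=(1+o_L(1))\Phi(\sqrt{\rho_*}).$$

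### 2. The overlap matrix without a hint

Put $\rho_l=Q(2^{1-l}t_*)$ and $\rho_u=\rho_{l(u)}$. Then $\rho_L=\rho_*$ and $\Phi(\rho_l)=Q(2^{k-l})$. Let $\omega=e^{-L^{3/2}}$. For the reference and the student, define
$$c_{uu'}=\frac{|M_{uu'}|}{\sqrt{\rho_u\rho_{u'}}}$$
if $|M_{uu'}|\ge\omega$ and both units are nonexceptional, and $c_{uu'}=0$ otherwise. We claim that whp, for a suitable exceptional set,
$$\sum_{u'}c_{uu'}^2\le1+o_L(1),\qquad\sum_uc_{uu'}^2\le1+o_L(1).\tag{S16}$$

Give $V$ its own hint $\tilde U$. Given $(D,U,\tilde U)$, the networks $W$ and $V$ are independent, with laws $\nu$ and $\tilde\nu$. Call a network *good* if it is local and satisfies the first inequality of Proposition 5 for its own hint. Both networks are good whp.

Label each pair of good networks by the positions of the entries with $|M_{uu'}|\ge\omega$ and by their values rounded down to multiples of $\omega^2$. There are at most $C^L\omega^{-2}$ such entries per row, hence $e^{O(N\log N)}$ labels at fixed $L$. Therefore, whp, the good pairs sharing the realized label have $\nu\otimes\tilde\nu$-measure at least $e^{-N^{3/2}}$.

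Draw $n_0$ independent networks from each of $\nu$ and $\tilde\nu$. By two applications of Jensen's inequality, all $n_0^2$ cross pairs are good and have this label with probability at least $e^{-n_0^2N^{3/2}}$. The probability that two good networks on the same side have a level outside $(1\pm\delta)t_*$ is at most $2n_0^2e^{-N^2}$, which is smaller. So there exist two such families in which all cross pairs have the realized label and all levels within a side lie in $(1\pm\delta)t_*$.

Let $H_u$ and $\tilde H_u$ be the averages of $h^\circ_u$ over the two families. By Lemmas 2(a) and 3(a,b), nonexceptional units satisfy
$$\|H_u\|^2\le(1+3\delta)\rho_u,\qquad\langle H_u,H_{u'}\rangle=O(\eta_1)\quad(u\ne u'),$$
and likewise for $\tilde H$. In the early layers not covered by Lemma 3(b), the first bound holds because $\rho_u\ge1-e^{-L}$.

Since $C^L\omega^{-2}\eta_1/\rho_L\to0$, any $C^L\omega^{-2}$ of the nonexceptional functions $\tilde H_{u'}/\sqrt{\rho_{u'}}$ have a Gram matrix of norm at most $1+4\delta$. On the labeled entries, $\langle H_u,\tilde H_{u'}\rangle=M_{uu'}(1+O(\omega))$. Bessel's inequality therefore bounds the row sums in (S16) by $1+C\delta$. The columns are treated in the same way. As $\delta$ is arbitrary, the claim follows.

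In particular, $|M_{uu'}|\le(1+o_L(1))\rho_l$ for nonexceptional units in the same layer $l$. By (S7), whp and uniformly in $l$,
$$\hat q_l\le\Phi(\rho_l)+o_L(1),\qquad q_L\le(1+o_L(1))\Phi(\rho_*).\tag{S17}$$
The second bound matches the mean in (S15). Markov's inequality gives $q_L/\Phi(\rho_*)\to1$, which completes part (b).

### 3. The profile

We show that this output overlap can only be reached if the layers near the front are matched. Put
$$\beta_{uu'}=\frac{\chi\big(\min(c_{uu'},1)\sqrt{\rho_u\rho_{u'}}\big)}{\sqrt{\chi(\rho_u)\chi(\rho_{u'})}},$$
and let $\bar\beta_l$ be the average of $\max_{u'}\beta_{uu'}$ over layer $l$.

The function $\chi(q)/q$ is continuous and positive on $[0,1]$, and is a power series in $q^2$ with positive coefficients. By Cauchy–Schwarz, $\beta_{uu'}\le\min(c_{uu'},1)$. By its equality case and compactness, $\beta_{uu'}\to1$ forces $\rho_u-\rho_{u'}\to0$. For entries with $c_{uu'}\neq0$, continuity and (S16) give
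$$|g(M_{uu'})|\le(1+o_L(1))\,c_{uu'}^2\,\beta_{uu'}\sqrt{g(\rho_u)g(\rho_{u'})}.$$
The other entries of $|g(M)|$ have mean row and column sums at most $C^L\omega+o(1)$.

Insert these bounds in (S4) for an output unit $v$, and use
$$2|T_{vu}\tilde T_{vu'}|\sqrt{g(\rho_u)g(\rho_{u'})}\le T_{vu}^2g(\rho_u)+\tilde T_{vu'}^2g(\rho_{u'}).$$
Sum with (S16), and apply Lemma 2(e) to the resulting diagonal matrices. We obtain
$$\frac1N\sum_{l(v)=L}|M_{vv}|\le a^{2(L-1)}+(1+o_L(1))\sum_{l=1}^{L-1}a^{2(L-1-l)}g(\rho_l)\frac{1+\bar\beta_l}2+C^L\omega+o(1).\tag{S18}$$

The left side is at least $(1-o_L(1))\rho_L$ with probability $1-o_L(1)$. This follows from part (b), the bound $|M_{vv}|\le(1+o_L(1))\rho_L$, and the fact that $\Phi(q)/q$ is increasing and continuous. On the other hand, the recursion $\rho_{l+1}=a^2\rho_l+g(\rho_l)$ gives
$$\rho_L=a^{2(L-1)}\rho_1+\sum_{l=1}^{L-1}a^{2(L-1-l)}g(\rho_l),\qquad\rho_1=1-o_L(1).$$
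Comparison with (S18) yields
$$\frac1{\rho_L}\sum_{l=1}^{L-1}a^{2(L-1-l)}g(\rho_l)(1-\bar\beta_l)\to0 .$$

Fix $C_1$. By (S2), $\rho_L\asymp a^{2(L-k)}$. So each layer $l<L$ with $|l-k|\le C_1$ has weight bounded below in this sum, and $\bar\beta_l\to1$. All but a vanishing fraction of its units then have a partner $u'$ with $c_{uu'}\to1$ and $\rho_{u'}-\rho_l\to0$.

The values $\rho_{l\pm1}$ stay a fixed distance from $\rho_l$, so the partner lies in layer $l$. By (S16), distinct units have distinct partners. Equation (S7) gives $\hat q_l\ge\Phi(\rho_l)-o_L(1)$. For $l=L$, the same bound follows from part (b). With (S17), this proves the profile within distance $C_1$ of the front.

For $l>k+C_1$, (S17) gives $0\le\hat q_l\le Q(2^{-C_1})+o_L(1)$. For the early layers, take $C_1$ large and put $l_1=\lfloor k-C_1\rfloor\le L$. With probability tending to one, $C(1-\hat q_{l_1})\le1/2$, where $C$ is the constant of Theorem 2. Iterating that theorem gives
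$$C(1-\hat q_l)\le\big[C(1-\hat q_{l_1})\big]^{2^{l_1-l}}+o(1),\qquad l\le l_1 .$$
Letting $C_1\to\infty$ proves the uniform convergence in part (a). For one fixed large $C_1$, the same inequality and Theorem 2 give the bound on $\Delta_l$. Equation (2) was proved in Lemma 1. ∎
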